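# Lot-Sizing with Stock Upper Bounds, Stock Fixed Costs, Stock Overloads and Backlogging: A Subquadratic Algorithm and a Matching Conditional Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolsey gave an $O(n^2)$ algorithm and a tight formulation of size $O(n^2)$ for $n$-period uncapacitated lot-sizing with stock upper bounds, stock fixed costs, stock overloads and backlogging. We solve this problem in $O(n^{3/2}\log n)$ arithmetic operations. The same bound holds for arbitrary lower semicontinuous piecewise linear stock costs with $O(n)$ pieces in total. If the sums of cumulative demand and stock bound split into $\rho$ monotone subsequences, $O(\rho n\log^2 n/\log\log n)$ operations suffice. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm improves the exponent $3/2$, or the exponent of the second bound for $\rho=n^\kappa$ with $0<\kappa\le 1/2$. We also extend the tight $O(n^2)$ formulation, which requires these sums to be nondecreasing, to arbitrary stock bounds.

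**Keywords:** lot-sizing, stock overloads, piecewise linear costs, convex hull, dynamic programming, fine-grained complexity

**Mathematics Subject Classification:** 90C11, 90C39, 90B05, 68Q25.

## 1 Introduction

Wolsey [21] studied the lot-sizing problem LS-U-SUB\*, in which demand may be backlogged, positive stock incurs a fixed cost, and stock above a bound incurs an overload cost. Using the equivalence with production time windows from [20], he obtained a tight shortest path formulation with $O(n^2)$ variables and constraints, and hence an $O(n^2)$ algorithm. Let $\Gamma_t$ be the demand of periods $1,\dots,t$ plus the stock bound in $t$. The equivalence needs $\Gamma_t$ to be nondecreasing, which is a restriction when overloads are allowed. Here we obtain:

i) a tight $O(n^2)$ formulation for arbitrary stock bounds;

ii) an $O(n^{3/2}\log n)$ algorithm for arbitrary stock bounds, and more generally for lower semicontinuous piecewise linear stock costs with $O(n)$ pieces in total;

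iii) a bound of $O(\rho n\log^2n/\log\log n)$ for the same algorithm when $(\Gamma_t)$ splits into $\rho$ monotone subsequences, so that the case $\rho=1$ covered by [21] is solved in near-linear time;

iv) a reduction showing that an $O(n^\gamma)$ algorithm for LS-U-SUB\* would find a minimum weight triangle in a $\nu$-vertex graph with polynomially bounded integer weights in time $O(\nu^{2\gamma})$.

The reduction also shows that the exponents in ii), and in iii) for $\rho\le\sqrt n$, are optimal for combinatorial algorithms under the Boolean matrix multiplication conjecture.

The basic uncapacitated problem can be solved in $O(n\log n)$ time [3, 9, 19]. Stock bounds go back to Love [12], and piecewise concave stock costs to Swoveland [16]. Van Vyve and Ortega [17] found the convex hull when stock has fixed costs. For hard stock bounds with fixed costs, Atamtürk and Küçükyavuz [5] gave an $O(n^2)$ algorithm. For hard bounds with backlogging, Hwang and van den Heuvel [11] obtained $O(n^2)$ for concave costs and $O(n)$ for non-speculative fixed-charge costs; their preprint also states $O(n\log n)$ for fixed-charge costs. Papadopoulos [15] treats piecewise concave production and stock costs with a fixed number of breakpoints common to all periods, in at least quadratic time. We know of no published subquadratic algorithm that allows overloads.

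Section 2 states the problem and rewrites it in terms of cumulative production. Section 3 gives the formulation, Section 4 the algorithm and Section 5 the reduction.

## 2 The Problem and Background

### 2.1 An MIP Formulation

Period $t$ has a demand $d_t\ge0$ and a stock bound $\bar S_t\ge0$. The variables are production $x_t$, stock $s_t$, backlog $r_t$, overload $\delta_t$, and indicators $y_t$ and $\sigma_t$ for production and stock. Write $d_{1t}=\sum_{\tau\le t}d_\tau$, $D=d_{1n}$ and $\Gamma_t=d_{1t}+\bar S_t$. We assume $D>0$ and $n\geq 4$, and fix $M\ge D$. As in [21], LS-U-SUB\* is

$$\min\sum_{t=1}^n(p_tx_t+h_ts_t+c_tr_t+g_t\delta_t+f_ty_t+q_t\sigma_t)$$

$$s_{t-1}-r_{t-1}+x_t=d_t+s_t-r_t\quad\forall t \tag{1}$$

$$s_t\le\bar S_t+\delta_t,\quad x_t\le My_t,\quad s_t\le M\sigma_t\quad\forall t\tag{2}$$

$$s_0=r_0=s_n=r_n=0,\quad x,s,r,\delta\ge0,\quad y,\sigma\in\{0,1\}^n.\tag{3}$$

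Let $\mathcal X$ be its feasible set. The problem is unbounded if some $g_t<0$, so we take $g\ge0$. If $f_t<0$, we can fix $y_t=1$, so up to a constant we can take $f\ge0$. The other costs may have either sign.

Running times count arithmetic operations and comparisons.

### 2.2 Basic Results

Let $X_t=\sum_{\tau\le t}x_\tau$. A *plan* is a sequence $0=X_0\le X_1\le\dots\le X_n=D$. Given the net stock $I=X_t-d_{1t}$ in a period $t<n$, we minimize over $s_t,r_t,\delta_t,\sigma_t$. The function
$$\chi_t(s)=(h_t+c_t)s+g_t(s-\bar S_t)^+$$
is convex and has a minimizer $s^*\in\{0,\min(\bar S_t,M),M\}$ on $[0,M]$. So the minimum cost is

$$\psi_t(I)=-c_tI+\begin{cases}\min\{0,\;q_t+\chi_t(s^*)\}&\text{if }I\le0,\\ q_t+\chi_t(\max\{I,s^*\})&\text{if }0<I\le D.\end{cases}\tag{4}$$

This function is lower semicontinuous and piecewise linear, with breakpoints only at $0$ and $\bar S_t$. In period $n$ we have $I=0$ and cost $\psi_n(0)=\min\{0,q_n\}$. Also $\sum_tp_tx_t=\sum_t(p_t-p_{t+1})X_t$, where $p_{n+1}=0$. Thus LS-U-SUB\* is a special case of the following problem, which we call LS-U-PL:

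$$\min\Big\{\sum_{t:X_t>X_{t-1}}f_t+\sum_{t=1}^n\varphi_t(X_t)\;:\;X\text{ is a plan}\Big\}.\tag{5}$$

Here $f\ge0$, and each $\varphi_t:[0,D]\to\mathbb R$ is lower semicontinuous and is affine on each component of $[0,D]\setminus B_t$, for a finite set $B_t\subset[0,D]$ of *breakpoints*. The input lists the breakpoints, their values and the affine pieces in order. Its size is $N=n+\sum_t|B_t|$. For LS-U-SUB\* we have $B_t=\{d_{1t},\Gamma_t\}\cap[0,D]$ and $N\le3n$.

A *chain* is a set of pairs $(t,a)$ that can be listed with $t$ nondecreasing and $a$ monotone. Our running time depends on the number of chains needed to cover the pairs $(t,a)$ with $a\in B_t$. The pairs $(t,d_{1t})$ form one chain.

An open range of values of $X_t$ is forbidden by giving $\varphi_t$ a large constant value on it. In particular, hard stock bounds fit into (5). For hard bounds $\Gamma_t$ can be replaced by $\min_{\tau\ge t}\Gamma_\tau$, which is nondecreasing.

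With overloads this replacement is not valid. For $d=(0,0,2)$ and $\bar S=(2,1,0)$, it changes $\Gamma=(2,1,2)$ into $(1,1,2)$. The overload of the plan $x=(2,0,0)$ then changes from $(0,1,0)$ to $(1,1,0)$. In a time window model $\Gamma_t$ is the total size of the orders released by period $t$, so $\Gamma=(2,1,2)$ cannot occur there.

Call the elements $a_1<\dots<a_m$ of $\{0,D\}\cup\bigcup_tB_t$ the *levels*. Note that $m\le N$. The next lemma is a form of the classical regeneration property; see [12, 16], and [13] for a recent treatment by cumulative production.

**Lemma 1** *Problem (5) has an optimal plan in which every $X_t$ is a level.*

**Proof** Suppose that a plan takes a value $a$ that is not a level. Let $a^-<a<a^+$ be the nearest numbers that are levels or values of the plan. Move all the $X_t$ equal to $a$ together within $(a^-,a^+)$. The cost changes affinely. At each endpoint the cost is at most its limit, because the $\varphi_t$ are lower semicontinuous and no set-up is added. So one endpoint gives a plan that is no more expensive and has fewer distinct values that are not levels. We repeat this step, and note that only finitely many plans use levels alone. □

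## 3 The Shortest Path Extended Formulation

For LS-U-SUB\* the levels do not depend on the costs, and $m\le2n+1$. We use the following variables for $1\le t\le n$ and $1\le k\le m$:

- $\lambda_{tk}=1$ if $X_t=a_k$;
- $v_{tk}=1$ if $X_{t-1}=a_k$ and there is no set-up in $t$;
- $z_{tk}=1$ if there is a set-up in $t$ and $X_{t-1}=a_k$;
- $w_{tk}=1$ if there is a set-up in $t$ and $X_t=a_k$;
- $u_{tk}=1$ if $X_{t-1}\le a_k<X_t$.

Fix $\lambda_{01}=\lambda_{nm}=1$, all other $\lambda_{0k}$ and $\lambda_{nk}$ to $0$, and $u_{t0}=u_{tm}=0$. Let $I_{tk}=a_k-d_{1t}$, $M_t=M$ for $t<n$, and $M_n=0$. Let $Q$ be the polyhedron given, for all $t$ and $k$, by

$$\lambda_{t-1,k}=v_{tk}+z_{tk},\quad z_{tk}+u_{t,k-1}=w_{tk}+u_{tk},\quad v_{tk}+w_{tk}=\lambda_{tk},\quad \lambda,z,u,v,w\ge0\tag{6}$$

$$x_t=\sum_ka_k(\lambda_{tk}-\lambda_{t-1,k}),\quad y_t=\sum_kz_{tk}\tag{7}$$

$$0\le\sigma_{tk}\le\lambda_{tk},\quad\text{with }\sigma_{tk}=\lambda_{tk}\text{ if }I_{tk}>0\tag{8}$$

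$$I_{tk}^+\sigma_{tk}\le s_{tk}\le M_t\sigma_{tk},\quad\delta_{tk}\ge s_{tk}-\bar S_t\sigma_{tk},\quad\delta_{tk}\ge0\tag{9}$$

$$(s_t,\delta_t,\sigma_t)=\sum_k(s_{tk},\delta_{tk},\sigma_{tk}),\quad r_t=s_t-\sum_kI_{tk}\lambda_{tk}.\tag{10}$$

Constraints (6) describe a unit flow in an acyclic digraph with three nodes for each pair $(t,k)$. This digraph adapts that of [21], with levels in place of orders. Constraints (8)–(10) split the stock variables by level, in the manner of Balas [6]. They retain the solutions in which $s$, $r$ or $\delta$ is larger than necessary.

**Theorem 2** *For arbitrary $\bar S\ge0$, the polyhedron $Q$ has $O(n^2)$ variables and constraints, and $\mathrm{proj}_{x,s,r,\delta,y,\sigma}\,Q=\mathrm{conv}(\mathcal X)$.*

**Proof** The set $\mathcal X$ is a finite union of polyhedra with a common recession cone, so $\mathrm{conv}(\mathcal X)$ is a polyhedron. It therefore suffices to show that every linear objective has the same minimum over $Q$ and over $\mathcal X$. If some $g_t<0$, both minima are $-\infty$.

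Otherwise fix a flow satisfying (6). The variables $s_{tk},\delta_{tk},\sigma_{tk}$ can then be optimized separately for each $(t,k)$. For given $\sigma_{tk}$, the least contribution of this pair to the stock costs is
$$-c_tI_{tk}\lambda_{tk}+\sigma_{tk}\big(q_t+\min\{\chi_t(s):I^+_{tk}\le s\le M_t\}\big).$$
This is affine in $\sigma_{tk}$, and by (4) its minimum subject to (8) is $\lambda_{tk}\psi_t(I_{tk})$.

What remains is a shortest path problem. Its paths correspond to the pairs formed by a plan on the levels and a set-up vector $y$ with $y_t=1$ whenever $x_t>0$. The length of a path is the least cost of a point of $\mathcal X$ with this plan and this $y$. By Lemma 1, the shortest length is the minimum over $\mathcal X$. □

## 4 The Subquadratic Algorithm

We now solve LS-U-PL without visiting most of the digraph. Let $F(t,k)$ be the least cost of periods $1,\dots,t$ over partial plans on the levels with $X_t=a_k$. Let $G(t,k)=\min_{j\le k}F(t-1,j)$. As $f_t\ge0$,

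$$G(t,k)=\min\{G(t,k-1),F(t-1,k)\},\qquad F(t,k)=\varphi_t(a_k)+\min\{F(t-1,k),f_t+G(t,k)\},\tag{11}$$

where $F(0,1)=0$, $F(0,k)=\infty$ for $k>1$, and $G(t,0)=\infty$. The optimal value is $F(n,m)$.

Think of the pairs $(t,k)$ as cells of a grid, with periods running to the right and levels upwards. A *box* is a set $[t_0,t_1]\times[k_0,k_1]$ of cells. Its *inputs* are the values $F(t_0-1,k)$ and $G(t,k_0-1)$ along its left and bottom sides. Its *outputs* are the values $F(t_1,k)$ and $G(t,k_1)$ along its right and top sides. A cell $(t,k)$ is *marked* if $a_k\in B_t$, and a box is *clean* if it has no marked cell.

We show that a clean box can be crossed in time nearly proportional to its perimeter, and then cover the unmarked cells by clean boxes of small total perimeter. Evaluating a dynamic program only on the boundaries of boxes is a known device for edit distances; see Bunke and Csirik [7].

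### 4.1 Clean Boxes

In a clean box each $\varphi_t$ is affine on $[a_{k_0},a_{k_1}]$. Let $\Phi_t=\sum_{\tau=t_0}^t\varphi_\tau$ on this interval, with $\Phi_{t_0-1}=0$, and let $\Pi_t$ be the slope of $\Phi_t$. (If $k_0=k_1$, use the affine pieces containing $a_{k_0}$.) Set

$$V_j=F(t_0-1,j),\qquad H(t,k)=\min_{k_0\le j\le k}\{V_j+\Phi_{t-1}(a_j)\},\qquad C(z)=\min_{t_0\le t\le t_1}\{f_t-\Pi_{t-1}z\}.$$

**Lemma 3** *For every cell $(t,k)$ of a clean box,*

$$G(t,k)=\min\{G(t,k_0),\,F(t-1,k),\,H(t,k)\}.\tag{12}$$

*Moreover, for $k_0\le k\le k_1$,*

$$F(t_1,k)=\Phi_{t_1}(a_k)+\min\Big\{V_k,\ \min_{t_0\le t\le t_1}\big[f_t+G(t,k_0)-\Phi_{t-1}(a_k)\big],\ \min_{k_0\le j<k}\big[V_j+C(a_k-a_j)\big]\Big\}.\tag{13}$$

**Proof** Each finite term on the right of (12) is the cost of a plan for periods $1,\dots,t-1$ that ends at or below $a_k$. So it is at least $G(t,k)$.

For the converse, take such a plan of cost $G(t,k)$ with as few production periods as possible. Let it end at $a_j$. There are three cases.

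i) If $j\le k_0$, then $G(t,k_0)\le G(t,k)$.

ii) If $j>k_0$ and nothing is produced in $t_0,\dots,t-1$, then $H(t,k)\le G(t,k)$.

iii) Otherwise the last production takes place in a period $\tau\ge t_0$ and starts from a level $a_i<a_j$. In periods $\tau,\dots,t-1$, replace $a_j$ by a value $a\in[\max\{a_i,a_{k_0}\},a_k]$, still paying $f_\tau$. The cost is affine in $a$, so it is at most $G(t,k)$ at one endpoint. This endpoint is not $a_i$, since then we could drop a production period at no extra cost. If it is $a_{k_0}$, then $G(t,k_0)\le G(t,k)$. If it is $a_k$, then $F(t-1,k)\le G(t,k)$.

This proves (12). Now let $E(t,k)=F(t,k)-\Phi_t(a_k)$. Then $E(t_0-1,k)=V_k$, and (11) gives
$$E(t,k)=\min\{E(t-1,k),\ f_t+G(t,k)-\Phi_{t-1}(a_k)\}.$$
Substitute (12). The term $F(t-1,k)$ contributes $f_t+E(t-1,k)$ and can be omitted. The term $H(t,k)$ contributes the values $V_j+f_t-\Pi_{t-1}(a_k-a_j)$ for $k_0\le j\le k$. The value for $j=k$ is at least $V_k$ and can also be omitted. Taking the minimum over $t$ gives (13). □

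The last term of (13) needs the most care. We use the stack method for concave costs (see Galil and Giancarlo [10]). Crossing points are found by a simultaneous halving similar to that of Overmars and van Leeuwen [14].

**Lemma 4** *Let $C:\mathbb R\to\mathbb R$ be concave and piecewise linear, with at most $n'$ pieces given in order. Given $m'$ increasing numbers $a_j$ and values $V_j\in\mathbb R\cup\{\infty\}$, all the minima $\min_{j<k}[V_j+C(a_k-a_j)]$ can be found in time $O(m'\log(n'+m'))$.*

**Proof** Ignore the $j$ with $V_j=\infty$, and let $K_j(a)=V_j+C(a-a_j)$. For $i<j$ we first compute a threshold $\theta\in[-\infty,\infty]$ such that $K_j\le K_i$ to the left of $\theta$ and $K_i\le K_j$ to its right.

Let $\bar\pi=(V_j-V_i)/(a_j-a_i)$. Consider the line supporting a piece of $C$ of slope $\pi$. Its translate in $K_j$ exceeds its translate in $K_i$ by the constant $(\bar\pi-\pi)(a_j-a_i)$. Hence $\min\{K_i,K_j\}=\min\{K^-,K^+\}$, where

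- $K^-$ is the minimum of the lines of $K_j$ with slope at least $\bar\pi$;
- $K^+$ is the minimum of the lines of $K_i$ with slope less than $\bar\pi$.

The two families are a prefix and a suffix of the ordered list of lines, and are located by binary search. If one is empty, $\theta$ is infinite. Otherwise $K^--K^+$ increases strictly from $-\infty$ to $\infty$, and we take for $\theta$ its zero.

Subtract $\bar\pi a$ from both functions, so that $K^-$ is nondecreasing and $K^+$ is decreasing. For each function keep the list of breakpoints not yet located relative to $\theta$. Let $a^-$ and $a^+$ be the medians of the two lists. If $K^-(a^-)\le K^+(a^+)$, monotonicity gives $\theta\ge\min\{a^-,a^+\}$. Otherwise it gives $\theta\le\max\{a^-,a^+\}$. In both cases one list is halved, in constant time. When a list is empty, we know the line of that function that is active at $\theta$, and a binary search against this line finishes the other list. So $\theta$ is found in time $O(\log 2n')$.

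Now insert the functions $K_j$ in increasing order of $j$. Keep their lower envelope as a stack of intervals, each labelled by a function, with the leftmost interval on top. To insert $K_j$, compute its threshold $\theta$ with the top function $K_i$. If $\theta$ is not to the left of the right end of the top interval, then $K_j\le K_i$ on that interval; pop it and repeat. Otherwise $K_j$ takes over the popped intervals and the part of the top interval to the left of $\theta$. Further to the right nothing changes, because there $K_i\le K_j$. If the stack empties, $K_j$ takes over the whole line.

Each function is pushed at most once, so $O(m')$ thresholds are computed. Just before inserting $K_k$, evaluate the envelope at $a_k$ by one binary search in the stack and one in $C$. □

**Lemma 5** *Consider a clean box with $n'$ periods and $m'$ levels. Given its inputs, the affine functions $\varphi_t$, and its periods sorted by $\Pi_{t-1}$, its outputs can be computed in time $O(n'+m'\log(n'+m'))$.*

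**Proof** Compute the bottom row $G(t,k_0)$, $F(t,k_0)$ directly from (11).

Build the lower convex hull of the finite points $(a_j,V_j)$. Each $H(t,k_1)$ is, up to a known constant, the minimum of $V+\Pi_{t-1}a$ over this hull. Since the slopes are sorted, one scan gives all these values. Then (12) and the second equation of (11) give $G(t,k_1)$ and $F(t,k_1)$ for $t=t_0,\dots,t_1$ in turn.

The middle term of (13) is the lower envelope of $n'$ lines with sorted slopes, evaluated at $m'$ sorted points. The function $C$ is also a lower envelope of lines with sorted slopes. All these steps take time $O(n'+m')$. Lemma 4 gives the last term of (13). □

### 4.2 The Recursion

To avoid sorting in every box, we pass sorted lists upwards through the grid. Let $\pi_t(k)$ be the slope of $\varphi_t$ on $(a_{k-1},a_k)$, with $\pi_t(1)=\pi_t(2)$ and $\pi_t(m+1)=\pi_t(m)$. The *$k$-order* of an interval of periods is the list of these periods sorted by $\sum_{\tau<t}\pi_\tau(k)$. If $(t,k)$ is unmarked, then $\pi_t(k)=\pi_t(k+1)$. So in a clean box the $k_0$-order is the order needed in Lemma 5, and it is also a $(k_1+1)$-order.

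Let $b=\lceil\sqrt{\log_2n}\,\rceil\ge2$, and let $\ell_0<bn$ be the least power of $b$ that is at least $n$. For each power $\ell\le\ell_0$ of $b$, cut the grid into aligned $\ell\times\ell$ *squares*, truncated at the border. A square is *dirty* if it is not clean.

The following procedure receives a square $[t_0,t_1]\times[k_0,k_1]$ of side $\ell$, with its inputs and the $k_0$-order of its periods. It returns the outputs and the $(k_1+1)$-order.

1. If $\ell=1$, apply (11) and return.
2. Divide the square into at most $b$ rows and $b$ columns of squares of side $\ell/b$. Split the sorted list into one list for each column.
3. Treat the rows from bottom to top, and each row from left to right.
   - For a dirty square, call the procedure and replace the list of its column by the list returned.
   - For a maximal run of consecutive clean squares, merge copies of their lists and apply Lemma 5 to their union. The lists of these columns remain valid.
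4. Merge the lists of the columns and return.

The algorithm computes the levels and the 1-order of all periods. It then calls the procedure on the squares of side $\ell_0$, which form a single column, from bottom to top.

**Theorem 6** *LS-U-PL can be solved in time $O(N\sqrt n\log n)$. If its breakpoints are covered by $\rho\ge1$ chains, the same algorithm, without knowing the chains, runs in time $O(\rho N\log^2n/\log\log n)$.*

**Proof** Every box is treated after the boxes to its left and below it. So its inputs are available, and by Lemma 5 the algorithm computes $F(n,m)$. The current values of $F$ and $G$ are kept in two arrays, indexed by level and by period.

Merging the sets $B_t$ and computing the first order take time $O(N\log n)$. Passing each marked cell down to the subsquare containing it identifies the dirty squares, also in total time $O(N\log n)$. For fixed $t$, the algorithm consults $\varphi_t$ at nondecreasing levels. A moving pointer therefore gives each value or slope in constant time, plus $O(N)$ overall. The keys needed for a merge are prefix sums of such slopes.

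Consider a call of side $\ell>1$ with $e$ dirty subsquares, and leave aside its recursive calls. In each row, the merges and the terms $O(n')$ of Lemma 5 take time $O(\ell\log b)$. There are at most $b+e$ runs, and each has at most $\ell/b$ levels. As $b\log b=O(\log n)$, the call takes time
$$O\big(b\ell\log b+(b+e)(\ell/b)\log n\big)=O\big(\ell\log n+e(\ell/b)\log n\big).$$
Charge the last term to the $e$ recursive calls. Then every call of side $\ell$ is charged $O(\ell\log n)$.

The calls of side $\ell_0$ are charged $O((m+bn)\log n)=O(bN\log n)$ in total, which is within both bounds. Every other call is on a dirty square of side $\ell<n$. A chain meets at most $\lceil n/\ell\rceil+\lceil m/\ell\rceil$ squares of side $\ell$. Thus the number of dirty squares of side $\ell$ is at most
$$\min\big\{N,\ \lceil n/\ell\rceil\lceil m/\ell\rceil,\ \rho(\lceil n/\ell\rceil+\lceil m/\ell\rceil)\big\},$$
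and together they are charged
$$O\big(N\log n\cdot\min\{\ell,\ n/\ell,\ \rho\}\big).$$
The sum of $\min\{\ell,n/\ell\}$ over the powers of $b$ is $O(\sqrt n)$. The number of powers involved is $O(\log n/\log\log n)$. This gives both bounds.

Finally, each term of (11)–(13) extends a previously computed value by at most one production decision. Recording the minimizing terms and tracing back from $F(n,m)$ gives an optimal plan within the same time. □

Since $N\le3n$ for LS-U-SUB\*, and the demands need only one chain, we obtain:

**Theorem 7** *LS-U-SUB\* can be solved in time $O(n^{3/2}\log n)$. If $(\Gamma_t)$ can be partitioned into $\rho$ monotone subsequences, it can be solved in time $O(\rho n\log^2n/\log\log n)$.*

The second bound applies whenever $\bar S_t$ takes at most $\rho$ distinct values. It applies with $\rho=1$ in the time window setting of [21], and for arbitrary hard bounds.

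## 5 A Reduction from Minimum Weight Triangle

We now show that non-monotone overload costs can encode a triangle problem. Hiding a matrix in a grid behind large product terms is a device used by Abboud and Dahlgaard [1]. Chen [8] uses quadratic terms and a final rounding in a related reduction.

Let $1\le\mu\le\nu$. We are given integers $\omega_{ij},\omega'_{ik},\omega''_{jk}\in[0,W]$ for $1\le i,j\le\mu$ and $1\le k\le\nu$, where $W\ge1$. We seek
$$\omega^*=\min_{i,j,k}\,(\omega_{ij}+\omega'_{ik}+\omega''_{jk}).$$
A good plan for the instance below has three lots. The first chooses $i$, the second chooses $(j,k)$, and the third is forced to agree with both. The overloads supply the weight $\omega_{ij}$.

Define
$$R=2(W+1)\mu+3W+1,\qquad\xi_{jk}=Wj+Rk,\qquad\eta_{ik}=i+Rk,\qquad A_{ij}=2Wij+\omega_{ij}.$$
With $A_{0j}=A_{i0}=0$, let $g_{ij}=A_{ij}-A_{i-1,j}-A_{i,j-1}+A_{i-1,j-1}$. Then
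$$g_{ij}\ge2W-2W=0\qquad\text{and}\qquad\sum_{i'\le i,\;j'\le j}g_{i'j'}=A_{ij}.$$
Next set
$$\Lambda=1+2(\max\eta)(\max A),\qquad K=\Lambda^2\max\xi,\qquad L=K+(3W+1)\Lambda,$$
$$b_i=iL,\qquad e_{ik}=b_i+\Lambda-2\eta_{ik},\qquad D=(\mu+1)L.$$
The numbers $e_{ik}$ are distinct, and $b_i<e_{ik}<b_i+\Lambda$. Finally let
$$Z(X)=\sum_{i,j}g_{ij}(X-b_i)^+,\qquad K'=Z(b_\mu),\qquad P=K'+L,\qquad P'=P(D+2),$$
and define the nonnegative numbers
$$U_i=K'-Z(b_i),\quad U'_{jk}=K-\Lambda^2\xi_{jk}+\Lambda(\xi_{jk}^2-W^2j^2+\omega''_{jk}),\quad U''_{ik}=\Lambda(\eta_{ik}^2-i^2+\omega'_{ik}).$$

The horizon has three stages.

- Stage 1 consists of the periods $i=1,\dots,\mu$.
- Stage 2 consists of the phases $j=\mu,\mu-1,\dots,1$, in this order. Phase $j$ has $\nu$ production periods $(j,k)$, followed by $\mu$ storage periods $(i,j)$.
- Stage 3 has an opening period, followed by one period for each $e_{ik}$, in increasing order of these numbers.

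In every period $h_t=q_t=0$ and $c_t=P'$. The other data are as follows, with $\bar S_t=\Gamma_t-d_{1t}\ge0$.

| Stage | Period | $f_t$ | $p_t$ | $\Gamma_t$ | $g_t$ | $d_{1t}$ |
|---|---|---|---|---|---|---|
| 1 | $i$ | $Pb_i+U_i$ | $0$ | $b_i$ | $P'$ | $0$ if $i<\mu$; $1$ if $i=\mu$ |
| 2 | production $(j,k)$ | $P+U'_{jk}$ | $P+\Lambda\xi_{jk}$ | $D$ | $0$ | $1$ |
| 2 | storage $(i,j)$ | $P'$ | $0$ | $b_i$ | $g_{ij}$ | $1$ |
| 3 | opening | $P'$ | $0$ | $D-1$ | $P'$ | the smallest $e_{ik}$ |
| 3 | $e_{ik}$ | $P(D-e_{ik})+U''_{ik}$ | $0$ | $D$ | $0$ | the next larger $e_{i'k'}$; $D$ if there is none |

Call a plan *regular* if it has exactly three lots, of the following form for some $i'\ge i$:

- $b_i$ units in period $i$ of stage 1;
- $e_{i'k'}-b_i$ units in a production period $(j,k)$;
- $D-e_{i'k'}$ units in the period $e_{i'k'}$.

For a plan that pays none of the costs $P'$, separate the terms of the table containing the factor $P$ from the others. We call the sum of the others the *residual cost*. It is nonnegative.

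**Lemma 8** *A regular plan costs $P(D+1)$ plus its residual cost. Every other integer plan costs at least $P(D+2)$.*

**Proof** An integer plan that pays one of the costs $P'$ costs at least $P'=P(D+2)$. A regular plan pays none of them. So consider an integer plan that pays none, and let $X'$ and $X''$ be its cumulative production at the end of stages 1 and 2.

As there is no backlog, $X'\ge1$. Let $i$ be the last production period of stage 1. Then $X'\le b_i$. The opening period forces $X''\le D-1$, so there is production in stage 3. Let it first occur in the period $e=e_{i'k'}$. The cumulative demand before this period is $e$, so $X''\ge e$.

Let $o$ be the number of other production periods. Each of their set-ups contributes at least $1$ to the coefficient of $P$. This coefficient is therefore at least
$$b_i+(X''-X')+(D-e)+o=D+(b_i-X')+(X''-e)+o.$$
If $o=0$, then $X'=X''$ and $e\le b_i$. It follows that $b_i-e\ge L-\Lambda\ge2$, and the coefficient is at least $D+2$.

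If $o\ge1$, the coefficient is at least $D+2$ unless $o=1$, $X'=b_i$ and $X''=e$. In that case $e>b_i$, so $i'\ge i$ and the remaining lot lies in stage 2. The plan is then regular, and its coefficient is exactly $D+1$. □

**Theorem 9** *The instance above has $n=\mu^2+2\mu\nu+\mu+1$ periods and can be built in time $O(n)$. Its data are nonnegative integers bounded by a polynomial in $\nu$ and $W$, and $\Gamma_t$ takes at most $\mu+2$ distinct values. Its optimal value $\mathrm{OPT}$ satisfies*
$$\omega^*=\Big\lceil\frac{\mathrm{OPT}-P(D+1)-K-K'}{\Lambda}\Big\rceil.$$

**Proof** The statements about size follow from the construction. Consider a regular plan with indices $i,j,k,i',k'$, and let $T$ be its residual cost. Its cumulative production is at least $b_i$ throughout stage 2, so its overloads cost at least $Z(b_i)$.

If $i'>i$, the second lot has at least $L$ units. Then
$$T\ge U_i+Z(b_i)+L=K'+K+(3W+1)\Lambda.$$

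Now let $i'=i$, and write $\xi=\xi_{jk}$ and $\eta=\eta_{ik'}$. The second lot has $\Lambda-2\eta$ units. It is in stock during the storage periods of phases $j,j-1,\dots,1$. In these phases it is all overload in the periods whose first index is at most $i$, and it causes no overload in the others. The overloads thus cost $Z(b_i)+A_{ij}(\Lambda-2\eta)$. Hence

$$\begin{aligned}T&=K'+U'_{jk}+U''_{ik'}+(\Lambda\xi+A_{ij})(\Lambda-2\eta)\\&=K'+K+\Lambda\big[(\xi-\eta)^2-(Wj-i)^2+\omega_{ij}+\omega'_{ik'}+\omega''_{jk}\big]-2\eta A_{ij}.\end{aligned}$$

Since $0\le2\eta A_{ij}<\Lambda$, the integer in square brackets equals $\lceil(T-K-K')/\Lambda\rceil$. We have $\xi-\eta=Wj-i+R(k-k')$. If $k=k'$, the bracket is the weight of the triangle $(i,j,k)$, which is at most $3W$. If $k\ne k'$, the bracket is at least
$$R|k-k'|\,\big(R|k-k'|-2|Wj-i|\big)\ge3W+1.$$

So the minimum of $\lceil(T-K-K')/\Lambda\rceil$ over regular plans is $\omega^*$. In particular the least residual cost is at most $K+K'+3W\Lambda<P$. By Lemma 1 there is an integer optimal plan, and by Lemma 8 it is regular. □

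The combinatorial Boolean matrix multiplication conjecture [2] states that, for every $\varepsilon>0$, no combinatorial algorithm multiplies two Boolean $\nu\times\nu$ matrices in time $O(\nu^{3-\varepsilon})$. By Vassilevska Williams and Williams [18], this is equivalent to the same statement for detecting a triangle in a graph with $\nu$ vertices. As usual, "combinatorial" is an informal term that excludes algebraic fast matrix multiplication. Both the algorithm of Section 4 and the reduction above are combinatorial.

**Theorem 10** *Consider LS-U-SUB\* with polynomially bounded nonnegative integer data and $h=q=0$.*

*i) If it can be solved in time $O(n^\gamma)$ with $\gamma\ge1$, then the minimum weight of a triangle in a graph with $\nu$ vertices and polynomially bounded integer weights can be found in time $O(\nu^{2\gamma})$.*

*ii) Fix $0<\kappa\le1/2$ and $\varepsilon>0$. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm solves in time $O(n^{1+\kappa-\varepsilon})$ all the instances in which $(\Gamma_t)$ splits into $O(n^\kappa)$ monotone subsequences. In particular, none solves LS-U-SUB\* in time $O(n^{3/2-\varepsilon})$.*

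**Proof** i) Shift the weights so that they are nonnegative, and take three copies of the vertex set. Give every pair that is not an edge a weight larger than that of any triangle. Then apply Theorem 9 with $\mu=\nu$, so that $n=\Theta(\nu^2)$.

ii) We may assume $\varepsilon\le\kappa$. Given a graph with $\nu$ vertices, take three copies of the vertex set, with weight $0$ on edges and $1$ on all other pairs. Let $\mu=\lceil\nu^{\kappa/(1-\kappa)}\rceil\le\nu$. Cover each of the first two copies by $\lceil\nu/\mu\rceil$ groups of $\mu$ vertices, and apply Theorem 9 to every pair of groups. The graph has a triangle if and only if $\omega^*=0$ for some pair.

Each instance has $n=\Theta(\mu\nu)$ periods, and $(\Gamma_t)$ splits into at most $\mu+2=\Theta(n^\kappa)$ constant subsequences. An algorithm as in the statement would therefore detect a triangle in time
$$O\big((\nu/\mu)^2\cdot\mu^2\nu\cdot n^{-\varepsilon}\big)=O(\nu^{3-\varepsilon}).\qquad\square$$

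Part ii) says nothing about algebraic algorithms. Alman and Vassilevska Williams [4] recently solved all-pairs shortest paths, and hence the minimum weight triangle problem, in truly subcubic time by algebraic means. Whether such methods can lower the exponent $3/2$ for LS-U-SUB\* remains open. Part i) applies to every algorithm: a near-linear algorithm for arbitrary stock bounds would find minimum weight triangles in near-quadratic time.
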